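\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cR}{\mathcal R}

\title{Near-Bayes-Optimal Node Classification via\\Adaptive Expectile Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each neighbor is weakly informative, a learned expectile level can improve on mean aggregation in one layer of a graph neural network. It has not been known how large the improvement can be, whether it survives depth, or how much is still lost against the best classifier. We answer these questions for rank-one and symmetric mixing profiles, homophilic or heterophilic, in the limit of large neighborhoods. A network with one expectile level per layer, and with no weights or activations, is as accurate as the Bayes classifier of the same depth once the neighborhood size and the feature signal-to-noise ratio are multiplied by an absolute constant. The constant does not depend on the depth, the number of classes, the class proportions, or the signal strength. This guarantee fails, with every constant, for the mean, for quantiles, for $L_p$-quantiles with any $p\ne2$, and for levels bounded away from $0$ and $1$. At infinite depth, we determine the gain of expectiles over the mean, up to absolute constants, in terms of a weak fourth moment of the class scores. The same formula gives the reconstruction threshold of every rank-one model up to constants.
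\end{abstract}

\noindent\textbf{Keywords:} Graph Neural Networks; Expectile Aggregation; Bayes Risk; Belief Propagation; Kesten--Stigum Threshold

\section{Introduction}

Graph neural networks (GNNs) classify a node by repeatedly summarizing the messages of its neighbors \citep{kipf,hamilton}. The usual summary is the mean, and the alternatives range from the median to learned combinations of several statistics \citep{chenmedian,corso}. The choice should matter most where information is scarce. Several heterophilic benchmarks are of this kind. The label of one neighbor says very little about the label of a node \citep{platonov}, so the signal has to be collected from many neighbors and over several hops.

\citet{zhulan} introduced ExpectileGCN, which replaces the mean by an expectile \citep{newey} with a learned level $\tau$. They studied neighborhoods of size $d$ whose class mixing matrix differs from independence by a rank-one term of order $d^{-1/2}$. Under a moment condition, they proved that some level has a smaller limiting risk than the mean. That comparison concerns one layer and leaves the size of the gain unspecified. It also leaves open the basic question about the method. The Bayes classifier applies, at every hop, a nonlinear function that depends on the whole class distribution and on the current signal strength. Can a single learned number per layer take its place?

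We prove that it can, up to an absolute constant. Whatever accuracy the Bayes classifier reaches from $L$ hops, a stack of at most $L$ expectile aggregations reaches it with a constant multiple of the data. One constant serves all depths and all models in the classes we consider. The reason is that an expectile of many messages behaves like the average of a piecewise linear function of them, with a kink whose position is set by $\tau$. We show that some position of the kink always captures a fixed fraction of what the posterior mean captures at a somewhat higher noise level. This one-layer inequality can be iterated without accumulating any loss.

Both ingredients of the expectile are needed. The mean cannot suppress the noise of a large uninformative majority, and neither can an expectile whose level stays bounded away from $0$ and $1$. A quantile can suppress this noise, but it discards the magnitudes of the messages, which is costly when informative classes occur at many scales. In fact, among the $L_p$-quantile families, which interpolate and extend these examples, only $p=2$ has a guarantee with an absolute constant.

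\subsection{Related works}

The contextual stochastic block model of \citet{deshpande18} is the standard setting for comparing GNNs with optimal classifiers. \citet{wei} and \citet{baranwal23} derive message-passing architectures from Bayesian calculations, so their nonlinearities are built from the likelihood. \citet{duranthon} use the replica method to compare deep linear networks with the Bayes risk in a two-class model. \citet{baranwal26} studies the value of depth for a fixed rule in the sparse two-class model and finds a dichotomy at the Kesten--Stigum threshold. Our question is different: we ask for one small family of aggregators that competes with the Bayes classifier in all models at once.

The threshold of \citet{kesten} is the limit of linear propagation on trees. It can be beaten when there are many classes or very unequal ones \citep{mossel01,sly,caltagirone,ricci}. The large-degree Gaussian recursion for the Bayes classifier, which we use as the benchmark, comes from this literature. \citet{deshpande15} showed how optimized nonlinearities amplify a rare class below the spectral threshold. These works treat particular priors, or characterize thresholds implicitly through a fixed-point equation.

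The kink of the expectile plays the part of soft thresholding, whose oracle and minimax properties in sparse estimation are classical \citep{dj94,dmm09}. Those results concern squared error over sparsity classes. The quantity that propagates through a network is a correlation, and we need to compare it with the posterior mean for each prior separately. Our upper bound on the posterior mean uses the truncated second-moment method familiar from detection theory \citep{ingster,perry}. We are not aware of an earlier comparison with belief propagation that is uniform over priors and depths.

\subsection{Contributions}

Theorem~\ref{thm:main} shows that expectile networks match the Bayes classifier at every depth, up to an absolute constant in the amount of data. It covers rank-one mixing with any number of classes and any class proportions, as well as the symmetric $K$-class model. The levels can be chosen greedily, one layer at a time. Theorem~\ref{thm:graph} carries the result from trees to undirected random graphs at the cost of a further factor of two.

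Theorem~\ref{thm:necessity} shows that the exponent $p=2$ and the full range of levels are both necessary. It also gives a two-class example in which mean aggregation of any depth is no better than a constant guess, while expectile aggregation identifies the minority class almost perfectly.

Theorem~\ref{thm:threshold} determines, up to absolute constants, how much neighborhood information is needed to carry a class signal through arbitrarily many layers. For a rare class, expectiles attain the Bayes threshold with the sharp constant.\\
\textbf{Outline.} Section~\ref{sec:model} defines the aggregators, the neighborhood model, and the networks. Section~\ref{sec:theory} states and discusses the results, and Section~\ref{sec:conclusion} concludes. Complete proofs appear in the Supplementary Material at the end of the paper.

\section{Deep Expectile Aggregation}\label{sec:model}

\subsection{Notation}

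Labels lie in $\{1,\ldots,K\}$ and have a prior $\pi$ with positive entries. Class $y$ has a score $a_y$, which is a scalar or a vector. We write $a$ for the score of a label drawn from $\pi$, and always assume $\E a=0$. The symbol $\xi$ denotes a standard normal variable or vector that is independent of the labels, and $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail. We put $z_+=\max(z,0)$, $z_-=\max(-z,0)$, and $\E[U;A]=\E[U\mathbf 1_A]$.

\subsection{Expectile and $L_p$-Quantile Aggregation}

For $p\ge1$ and $\tau\in(0,1)$, the $L_p$-quantile of messages $z_1,\ldots,z_d$ is the smallest minimizer of
\[
r\mapsto\sum_{j=1}^d\bigl|\tau-\mathbf 1\{z_j\le r\}\bigr|\,|z_j-r|^p
\]
\citep{chen96}. Its estimating function is $\psi_{p,\tau}(z)=\tau z_+^{p-1}-(1-\tau)z_-^{p-1}$, where $z_\pm^0=\mathbf 1\{z_\pm>0\}$. The case $p=2$ is the expectile and the case $p=1$ is the quantile. At $\tau=\frac12$ these are the mean and the median. All $L_p$-quantiles commute with translations and positive rescalings. Under regularity conditions they are the only generalized quantiles that do so \citep{bellini}, which makes them the natural competitors of the expectile.

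\subsection{Neighborhood Model}

For a fixed $\theta\ne0$ and large $d$, consider the mixing matrix
\begin{equation}\label{eq:H}
H_{yb}=\pi_b\left(1+\frac{\theta\langle a_y,a_b\rangle}{\sqrt d}\right),\qquad \lambda=\theta^2.
\end{equation}
It is heterophilic for $\theta<0$ and homophilic for $\theta>0$. We allow either sign. The root of a $d$-ary tree draws its label from $\pi$, and the children of a node with label $y$ draw theirs independently from row $y$ of $H$. Given the labels, the nodes have independent features $x_i$ whose laws depend only on their own labels. We say that the features are \emph{Gaussian} if
\[
x_i=\sqrt\mu\,a_{y_i}+\xi_i,\qquad\mu>0.
\]
Multiplying $\lambda$ by $C$ amounts to keeping $H$ and using $C$ times as many neighbors. Multiplying $\mu$ by $C$ amounts to averaging $C$ independent measurements of each feature.

\subsection{Network Architecture}

An \emph{expectile network} of depth $\ell$ is specified by levels $\tau_1,\ldots,\tau_\ell$. It starts from $h_i^{(0)}=x_i$, and $h_i^{(t)}$ is the coordinatewise $\tau_t$-expectile of the values $h_j^{(t-1)}$ at the children $j$ of $i$. A readout assigns a label to the value $h^{(\ell)}$ at the root. A network of depth zero reads the root's own feature. Each layer is an ExpectileGCN layer with identity weights, no activation, no self-message, and the exact expectile. We define $L_p$-quantile networks in the same way.

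\section{Theoretical Analysis of Deep Expectile Aggregation}\label{sec:theory}

\subsection{Definitions and Assumptions}

We treat two families of mixing profiles.

\begin{assumption}[Rank-one profile]\label{as:rank}
The scores are scalars with $\E a^2=1$. The number of classes and the prior are arbitrary.
\end{assumption}

\begin{assumption}[Symmetric profile]\label{as:sym}
The prior is uniform and $a_y=\sqrt K(e_y-\mathbf 1/K)\in\mathbb R^K$, so that $\langle a_y,a_b\rangle=K\mathbf 1\{y=b\}-1$.
\end{assumption}

Assumption~\ref{as:rank} includes the mixing profile in Theorem~4 of \citet{zhulan}. Assumption~\ref{as:sym} is the weak-signal version of the profile in their Theorem~3, and it gives the standard $K$-class contextual block model.

\begin{definition}
The \emph{limiting risk} of a network is the upper limit, as $d\to\infty$, of its misclassification probability under the best readout. For Gaussian features, $R_L^*(\lambda,\mu)$ is the limit of the Bayes risk given all features within distance $L$ of the root. For arbitrary features, $R_L^{\rm leaf}(\lambda)$ is the limit of the Bayes risk given the features at distance exactly $L$.
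\end{definition}

No classifier with a receptive field of radius $L$ beats $R_L^*$. No $L$-layer network that receives its inputs at the leaves beats $R_L^{\rm leaf}$, whatever its aggregators, widths, weights, and activations.

\begin{definition}
Let $\cR(\gamma)$ be the Bayes risk for predicting the label from $\sqrt\gamma\,a+\xi$, and let
\[
q(\gamma)=\frac{\E\|\E[a\mid\sqrt\gamma\,a+\xi]\|^2}{\E\|a\|^2}.
\]
Under Assumption~\ref{as:rank}, put $Z=\sqrt g\,a+\xi$, let $r$ solve $\E\psi_{p,\tau}(Z-r)=0$, and define
\[
q_{p,\tau}(g)=\frac{\{\E[a\,\psi_{p,\tau}(Z-r)]\}^2}{\E[\psi_{p,\tau}(Z-r)^2]},\qquad q_\tau=q_{2,\tau}.
\]
\end{definition}

The function $\cR$ is nonincreasing, and $q$ is continuous and nondecreasing. The Cauchy--Schwarz inequality gives $q_{p,\tau}\le q\le1$, and for the mean we have $q_{1/2}(g)=g/(1+g)$.

\begin{proposition}[Large-neighborhood limits]\label{prop:se}
\leavevmode
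\begin{enumerate}
\item[(i)] Under either assumption, with Gaussian features, $R_L^*(\lambda,\mu)=\cR(\gamma_L)$, where $\gamma_0=\mu$ and $\gamma_{t+1}=\mu+\lambda q(\gamma_t)$.
\item[(ii)] Under Assumption~\ref{as:rank}, with Gaussian features, an affine image of the output of an $L_p$-quantile network converges in total variation, given the root label $y$, to $\sqrt{g_\ell}\,a_y+\xi$. Here
\begin{equation}\label{eq:se}
g_0=\mu,\qquad g_t=\lambda\,q_{p,\tau_t}(g_{t-1}),
\end{equation}
with $\tau_t$ replaced by $1-\tau_t$ if $\theta<0$ and $t$ is even. The limiting risk is $\cR(g_\ell)$.
\item[(iii)] Under Assumption~\ref{as:rank}, with arbitrary features, let $\phi(x)=\E[a\mid x]$. Then $R_L^{\rm leaf}(\lambda)=\cR(\gamma_L)$, where $\gamma_1=\lambda\E\phi(x)^2$ and $\gamma_{t+1}=\lambda q(\gamma_t)$. If $\gamma_1>0$, an expectile network with input $\phi(x)$ and $\tau_1=\frac12$ has limiting risk at most $\cR(g_\ell)$, where $g_1=\gamma_1$ and the later terms follow \eqref{eq:se}.
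\item[(iv)] Under Assumption~\ref{as:sym}, with Gaussian features, an expectile network has limiting risk at most $\cR(g_\ell)$. Here $g_0=\mu(K-1)/K$, and the later terms follow \eqref{eq:se} for the two-class rank-one model with prior $(1/K,1-1/K)$.
\end{enumerate}
\end{proposition}

The proof, in Section~\ref{s:se}, combines the standard Gaussian limit of belief propagation with the asymptotics of M-estimators \citep[Chapter~5]{vdv}.

\subsection{Risk Comparison with the Bayes Classifier}

Our central estimate compares one expectile layer with one step of belief propagation.

\begin{proposition}[One-layer inequality]\label{prop:key}
Under Assumption~\ref{as:rank}, if $g\ge16\gamma>0$, then
\[
q(\gamma)\le19\sup_{0<\tau<1}q_\tau(g).
\]
\end{proposition}

The prior does not enter the constants. The inequality allows the expectile layer a cleaner input than the Bayes step, and returns a fixed fraction of the Bayes output. A larger neighborhood converts that fraction back into a cleaner input for the next layer. The loss is therefore paid once and does not grow with depth.

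\begin{theorem}[Near-optimality at every depth]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{as:rank} or~\ref{as:sym} holds and the features are Gaussian. Let $C_0=1280$. For all $\lambda,\mu>0$ there is a sequence of levels with the following property. For every $L\ge0$, the expectile network formed by the first $\ell$ levels, for some $\ell\le L$, has limiting risk at most $R_L^*(\lambda,\mu)$ when run at parameters $(C_0\lambda,C_0\mu)$.
\item[(b)] Suppose that Assumption~\ref{as:rank} holds and the features are arbitrary. For every $\lambda>0$ there is a sequence of levels such that, for every $L\ge1$, the network of depth $L$ with input $\phi(x)$ has limiting risk at most $R_L^{\rm leaf}(\lambda)$ when run at parameter $320\lambda$.
\end{enumerate}
\end{theorem}

In part~(a), the network receives raw features and uses no model-specific function before its readout. Part~(b) allows a scalar embedding of the input and enlarges only the neighborhood. It covers, for instance, classes that differ only in the scale of their features. In both parts it suffices to choose each level so that $g_t$ is within five percent of its supremum given the earlier levels. Since $g_t$ is the ratio of between-class to within-class variance in a limiting channel, this is a one-dimensional search per layer. We have not optimized the constants.

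The result also holds on undirected graphs. Give $N$ nodes independent labels from $\pi$ and Gaussian features, and join $i$ and $j$ independently with probability $(d/N)(1+\theta\langle a_{y_i},a_{y_j}\rangle/\sqrt d)$. To stop messages from returning along the edge by which they arrived, we use a form of graph splitting \citep{abbe}. Color each edge red or blue by a fair coin. In an \emph{alternating} network, odd layers use red edges and even layers use blue edges. At each layer, a node aggregates $n=\lfloor d/2-d^{2/3}\rfloor$ randomly chosen neighbors of the current color, and outputs zero if it has fewer.

\begin{theorem}[Undirected graphs]\label{thm:graph}
Under Assumption~\ref{as:rank} or~\ref{as:sym}, let $N\to\infty$ and then $d\to\infty$. At parameters $(\lambda,\mu)$, the smallest risk among classifiers that see the graph and features within distance $L$ of a node converges to $R_L^*(\lambda,\mu)$. At parameters $(2C_0\lambda,C_0\mu)$, some alternating expectile network of depth at most $L$ has limiting risk at most $R_L^*(\lambda,\mu)$.
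\end{theorem}

Proposition~\ref{prop:key} is proved in Section~\ref{s:key}, and Theorems~\ref{thm:main} and~\ref{thm:graph} in Section~\ref{s:main}.

\subsection{Necessity of the Expectile and of a Learned Level}

One might suspect that any family moving from the minimum to the maximum would satisfy Theorem~\ref{thm:main}. The next result shows otherwise.

\begin{theorem}[Necessity]\label{thm:necessity}
Let $C\ge1$ be arbitrary, and consider rank-one models with Gaussian features.
\begin{enumerate}
\item[(a)] For every $p\in[1,\infty)\setminus\{2\}$ there is a model in which every $L_p$-quantile network, of any depth and with any levels, has limiting risk strictly greater than $R_1^*(\lambda,\mu)$ when run at $(C\lambda,C\mu)$.
\item[(b)] For every $\epsilon_\tau\in(0,\frac12]$ there are $\lambda,\nu>0$ with the following property. Take two classes with prior $(\varepsilon,1-\varepsilon)$, put $\mu=\nu\varepsilon$, and let $\varepsilon\to0$. At $(C\lambda,C\mu)$, every expectile network with levels in $[\epsilon_\tau,1-\epsilon_\tau]$ has limiting risk $(1-o(1))\varepsilon$, uniformly in its depth. At $(\lambda,\mu)$, some expectile network with unrestricted levels has limiting risk $o(\varepsilon)$.
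\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, part~(a) characterizes the expectiles among the $L_p$-quantile families. Its example spreads the variance of the scores evenly over many scales, and only a linear response above the threshold collects all of them. In part~(b), the risk $\varepsilon$ is that of always predicting the majority class, and $\epsilon_\tau=\frac12$ gives the mean. Thus the restriction $\tau\in[\epsilon_\tau,1-\epsilon_\tau]$, used by \citet{zhulan} to control generalization, can have a large statistical cost. Both parts concern the aggregator alone, and do not exclude networks that place model-specific activations between their layers. The proof is in Section~\ref{s:necessity}.

\subsection{Neighborhood Informativeness at Large Depth}

We finally ask how large $\lambda$ must be for a class signal to survive arbitrarily many layers. Assume a rank-one profile and reveal the labels of the leaves, so that $\gamma_1=g_1=\lambda$ in Proposition~\ref{prop:se}(iii). Let $\lambda_{\rm B}$ be the infimum of the $\lambda$ for which $\inf_t\gamma_t>0$. This is the reconstruction threshold in the large-degree limit. Let $\lambda_{\rm E}$ be the infimum of the $\lambda$ for which $\inf_tg_t>0$ for some sequence of expectile levels. For the mean, $g_{t+1}=\lambda g_t/(1+g_t)$, so the corresponding threshold is the Kesten--Stigum value $1$. Define
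\[
\bar F(t)=\Pr(|a|\ge t),\qquad
\Lambda=\inf_{t>0:\ \bar F(t)>0}\frac{\log\{e/\bar F(t)\}}{t^4\,\bar F(t)}.
\]

\begin{theorem}[Thresholds]\label{thm:threshold}
There is an absolute constant $c>0$ such that every rank-one model satisfies
\[
\lambda_{\rm B}\le\lambda_{\rm E}\le320\,\lambda_{\rm B},\qquad c\Lambda\le\lambda_{\rm B}\le208\,\Lambda.
\]
For two classes with prior $(\varepsilon,1-\varepsilon)$ and $\varepsilon\to0$, both $\lambda_{\rm B}$ and $\lambda_{\rm E}$ equal $(2+o(1))\,\varepsilon\log(1/\varepsilon)$.
\end{theorem}

At large depth, expectiles therefore reduce the required neighborhood size by a factor of order $1/\Lambda$ relative to the mean. This factor is a weak fourth moment of the scores with a logarithmic correction. If the scores have bounded kurtosis, no method improves on the mean by more than a constant. If one of $K$ equally likely classes carries a fixed share of the score variance, the gain is of order $K/\log K$. The proof is in Section~\ref{s:threshold}.

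\section{Conclusion}\label{sec:conclusion}

With weakly informative neighbors, one expectile level per layer is enough to match the Bayes classifier at every depth, up to an absolute constant in the amount of data. No other $L_p$-quantile family has this property. At large depth, the gain over the mean is governed by the tail of the class scores and is unbounded.

Two directions remain open. The first is to find the best constant, which Theorem~\ref{thm:threshold} suggests may be far smaller than ours, and the width needed for general mixing matrices. The second concerns the network as it is usually trained. Our results take the degree to infinity, choose the levels from population quantities, and avoid backtracking by alternating edge sets. They do not cover bounded degrees, gradient training, or the reuse of all edges in every layer.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
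\numberwithin{equation}{section}
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:se}}\label{s:se}

The arguments are unchanged if $\theta$ is replaced by a sequence converging to it. We use this in the proof of Theorem~\ref{thm:graph}.

\paragraph{The Bayes classifier.}
Let $O_j$ be the observations in the subtree of child $j$, and let $m_j=\E[a_{y_j}\mid O_j]$, computed under $y_j\sim\pi$. Given the root label $y$, the $O_j$ are independent. By \eqref{eq:H}, each has density $1+\theta\langle a_y,m_j\rangle/\sqrt d$ with respect to its law under $y_j\sim\pi$. Under that law, $m_j$ is bounded and centered. Its covariance is a multiple of the identity on the span of the scores, by permutation symmetry in the case of Assumption~\ref{as:sym}.

Suppose that this multiple converges to $s$. The central limit theorem gives $T=d^{-1/2}\sum_jm_j\Rightarrow\mathcal N(\theta sa_y,sI)$. By Taylor expansion, the log-likelihood of label $b$ is
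\[
\theta\langle a_b,T\rangle-\tfrac12\lambda s\|a_b\|^2+o_P(1).
\]
In the limit, these are the log-likelihoods of the observation $\sqrt{\lambda s}\,a+\xi$. A Gaussian feature at the root is conditionally independent and adds $\mu$ to the signal-to-noise ratio. Hence the joint law of the label and the posterior converges to that of the Gaussian channel, with $\gamma=\lambda s+\mu$ if the root feature is observed and $\gamma=\lambda s$ otherwise. Posteriors are bounded, so the Bayes risk converges to $\cR(\gamma)$ and the next value of $s$ is $q(\gamma)$. Induction proves (i) and the first claim of (iii). The argument also applies when each node has a Poisson$(d)$ number of children, independent of the labels.

\paragraph{Scalar networks.}
We prove the following statement by induction on $t$. There are constants $b_d,c_d$, with $|c_d|d^{t/2}$ converging in $(0,\infty)$, such that $Z_d=(h^{(t)}-b_d)/c_d$ satisfies two properties given each label $y$: it converges in distribution to $\sqrt{g_t}\,a_y+\xi$, and its moments of every order are bounded in $d$. For Gaussian features this is trivial at $t=0$. In case (iii) it holds at $t=1$, by the central limit theorem for the bounded variables $\phi(x_j)$ and the identity $\E[a\phi(x)]=\E\phi(x)^2$.

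Write $\psi=\psi_{p,\tau}$ and $M_{d,b}(u)=\E[\psi(Z_d-u)\mid y=b]$. We claim that $M_{d,b}$, its derivative, and the corresponding second moment converge locally uniformly to their analogues for the Gaussian limit. For $p=2$ this follows, with one-sided derivatives, because $\psi$ is piecewise linear and the limit has no atoms.

For general $p$ and Gaussian features, split the noise at the $d^t$ leaves into its average and the residuals, which are independent of the average. The network commutes with translations, so $Z_d=\sigma_d\xi'+Y_d$. Here $\xi'$ is standard normal and independent of $(Y_d,y)$, and $\sigma_d=d^{-t/2}/|c_d|$ has a positive limit. Dividing characteristic functions shows that $Y_d$ converges in distribution, and its moments are bounded. Convolution with the Gaussian turns $\psi$ and $\psi^2$ into smooth functions whose derivatives grow at most polynomially, which proves the claim. The same representation shows that $Z_d$ converges in total variation.

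Let $r_d$ be the zero of $M_d=\sum_b\pi_bM_{d,b}$. The limit $M$ of $M_d$ has a negative derivative, so $r_d$ converges to its zero $r$. Put $D=-M'(r)$ and $\Psi=\psi(\sqrt{g_t}\,a+\xi-r)$. Let $\hat r$ be the aggregate of the standardized messages $Z_{d,1},\ldots,Z_{d,d}$ of the children, and set
\[
\Gamma(x)=d^{-1/2}\sum_{j=1}^d\psi\bigl(Z_{d,j}-r_d-x/\sqrt d\bigr).
\]
Convexity of the objective gives, up to null events,
\begin{equation}\label{eq:sandwich}
\{\Gamma(x)>0\}\subseteq\{\sqrt d(\hat r-r_d)\ge x\}\subseteq\{\Gamma(x)\ge0\}.
\end{equation}
Given the parent label $y$, the mean of $\psi(Z_{d,j}-u)$ is $M_d(u)+\theta a_yd^{-1/2}\sum_b\pi_ba_bM_{d,b}(u)$. Lyapunov's theorem therefore gives $\Gamma(x)\Rightarrow\mathcal N(-Dx+\theta a_y\E[a\Psi],\E\Psi^2)$, and so
\[
\sqrt d(\hat r-r_d)\Rightarrow\mathcal N\bigl(\theta a_y\E[a\Psi]/D,\ \E\Psi^2/D^2\bigr).
\]
Standardizing yields \eqref{eq:se}. Since $\psi$ is monotone, $\E[a\Psi]>0$. Thus $c_d$ changes sign at each layer when $\theta<0$, and a sign change exchanges the levels $\tau$ and $1-\tau$.

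It remains to bound the moments. There are $x_0,c>0$ such that $\E\Gamma(x)\le-cx$ for $x_0\le x\le\sqrt d$ and all large $d$. On this range, Rosenthal's inequality bounds the central moments of $\Gamma(x)$. Hence $\Pr\{\sqrt d(\hat r-r_d)\ge x\}\le C_kx^{-k}$ for every $k$. For $x>\sqrt d$, this probability is at most $C_kd^{-k/2}$. It is also at most $d\Pr\{Z_{d,1}\ge r_d+x/\sqrt d\}\le C_kd^{1+k/2}x^{-k}$. The geometric mean of the two bounds is at most $C_kx^{1-k/2}$. The lower tail is handled in the same way, which completes the induction.

Part (ii) follows from convergence in total variation. For (iii), use the Bayes rule of the limiting channel as the readout. Its decision regions are intervals, so convergence in distribution suffices.

\paragraph{The symmetric profile.}
Put $\tilde a_y^{(k)}=(K\mathbf 1\{y=k\}-1)/\sqrt{K-1}$. The indicators $\mathbf 1\{y_i=k\}$ follow the two-class rank-one model with these scores and the same $\theta$. Coordinate $k$ of the features is Gaussian for that model, with signal-to-noise ratio $\mu(K-1)/K$. Thus each coordinate obeys \eqref{eq:se}.

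Apply \eqref{eq:sandwich} to all coordinates together with the multivariate central limit theorem. By induction, the standardized output converges to $\sqrt{g_\ell}\,(\tilde a_y^{(k)})_k$ plus an exchangeable centered Gaussian vector with unit variances. Its common correlation $\varrho$ is at least $-1/(K-1)$. The rule that selects the largest coordinate depends only on differences of coordinates. Its limiting risk is therefore $\cR(g')$, where $g'=g_\ell K/\{(K-1)(1-\varrho)\}\ge g_\ell$, and it is zero if $\varrho=1$. This proves (iv). \qed

\section{Proof of Proposition~\ref{prop:key}}\label{s:key}

The first lemma bounds the Bayes step from above, and the second bounds an expectile layer from below.

\begin{lemma}\label{lem:upper}
For $0<\gamma\le1$ and $t\ge0$,
\[
\sqrt{q(\gamma)}\le(1+\sqrt\gamma)\Bigl\{\sqrt{\E[a^2;|a|>t]}+\sqrt\gamma\;\E\bigl[a^2e^{\gamma a^2/2};|a|\le t\bigr]\Bigr\}.
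\]
\end{lemma}

\begin{proof}
Write $v$ and $I$ for the two expectations on the right. Put $Z=\sqrt\gamma\,a+\xi$ and $\zeta=a\mathbf 1\{|a|\le t\}$. By Jensen's inequality and $\E a=0$, the density of $Z$ is at least $e^{-\gamma/2}\varphi$. With $(a',\zeta')$ an independent copy of $(a,\zeta)$, it follows that
\[
\E\bigl[\E(\zeta\mid Z)^2\bigr]\le e^{\gamma/2}\int\frac{\{\E[\zeta\varphi(z-\sqrt\gamma a)]\}^2}{\varphi(z)}\,dz
=e^{\gamma/2}\,\E[\zeta\zeta'e^{\gamma aa'}]\le e^{\gamma/2}\{(\E\zeta)^2+\gamma I^2\}.
\]
The last step uses $|e^x-1|\le|x|e^{|x|}$ and $|aa'|\le(a^2+a'^2)/2$. We have $(\E\zeta)^2=\{\E(a-\zeta)\}^2\le v$ and $e^{\gamma/2}-1\le\gamma$. Hence the standard deviation of $\E(\zeta\mid Z)$ is at most $\sqrt{\gamma v}+e^{\gamma/4}\sqrt\gamma\,I$. The standard deviation of $\E(a-\zeta\mid Z)$ is at most $\sqrt v$. Add the two bounds and use $e^{\gamma/4}\le1+\sqrt\gamma$.
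\end{proof}

\begin{lemma}\label{lem:lower}
Let $g>0$ and $r\ge2$. Put $W=\sqrt g\,a$, $Z=W+\xi$, $S=\E[W(Z-r)_+]$, and $V=\E(Z-r)_+^2$. Then some $\tau\in(0,1)$ satisfies
\begin{equation}\label{eq:lower1}
g\,q_\tau(g)\ge\frac{S^2}{V\{1+(1+g)/r^2\}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lower2}
V\le S+\frac{\varphi(r)}r,\qquad S\ge\E[W(W-r-0.01)_+]\ge0.497\,\E[W^2;W\ge2r].
\end{equation}
The same statements hold with $-a$ in place of $a$.
\end{lemma}

\begin{proof}
Let $m=\E(Z-r)_+$ and $\kappa=m/(m+r)$. Since $\E(r-Z)_+=m+r$, the variable $\Psi=(Z-r)_+-\kappa(r-Z)_+$ is centered. Thus $r$ is the expectile of $Z$ at level $\tau=1/(1+\kappa)$, and $gq_\tau(g)=(\E[W\Psi])^2/\E\Psi^2$.

The term $-\kappa(r-Z)_+$ is nondecreasing in $W$, so $\E[W\Psi]\ge S\ge0$. The Cauchy--Schwarz and Cantelli inequalities give $m^2\le V\Pr(Z>r)\le V(1+g)/(r^2+1+g)$. Therefore
\[
\E\Psi^2\le V+\frac{m^2}{r^2}(r^2+1+g)\le V\{1+(1+g)/r^2\},
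\]
which proves \eqref{eq:lower1}.

Gaussian integration by parts gives
\[
V=\E[(W+\xi-r)(Z-r)_+]=S+\Pr(Z>r)-rm=S+\E G(r-W),
\]
where $G(t)=\bar\Phi(t)-r\,\E(\xi-t)_+$. The function $G$ tends to $-\infty$ on the left and to $0$ on the right. A positive supremum is thus attained at a stationary point $t$, where $\bar\Phi(t)=\varphi(t)/r$. There $\E(\xi-t)_+=(r-t)\bar\Phi(t)$. With $x=r(r-t)$ we get $G(t)=(1-x)\varphi(t)/r$. Now $\varphi(t)\le e^x\varphi(r)$ and $(1-x)e^x\le1$, so $G\le\varphi(r)/r$ everywhere.

Finally, let $f(w)=\E(w+\xi-r)_+$. Then $S=\E[W\{f(W)-f(0)\}]$, and the integrand is nonnegative because $f$ is increasing. Also $f(w)\ge w-r$ and $f(0)\le\E(\xi-2)_+<0.01$. For $w\ge2r\ge4$ we have $w-r-0.01\ge0.497w$. This proves \eqref{eq:lower2}. Replacing $a$ by $-a$ exchanges the levels $\tau$ and $1-\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $q^*=\sup_\tau q_\tau(g)$ and $\sigma^2=gq^*$. We may assume that $q^*<1/19$, since $q\le1$. The mean gives $g/(1+g)\le q^*$, and hence
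\[
g<1/18,\qquad\sigma<0.055,\qquad g\le\sigma\sqrt{1+g}\le1.03\,\sigma.
\]
Put $W=\sqrt g\,a$ and $v(t)=\E[W^2;|W|>t]$. We first show that the performance of the best level controls the whole tail $v$.

For $r\ge2$, Lemma~\ref{lem:lower} gives $S^2\le1.27\sigma^2(S+0.2e^{-r^2/2})$. Solving the quadratic inequality yields
\[
S\le1.27\,\sigma^2+0.51\,\sigma e^{-r^2/4}.
\]
Apply this with $r=t/2$ to both $a$ and $-a$, and use \eqref{eq:lower2}. For $t\ge4$ we obtain
\begin{equation}\label{eq:tail}
v(t)\le5.2\,\sigma^2+3\sigma e^{-t^2/16}.
\end{equation}
The bound also holds for $0\le t\le4$, because $v(t)\le g\le1.03\sigma\le3\sigma/e$.

Define $t_0$ by $3e^{-t_0^2/16}=\sigma$. Then $v(t_0)\le6.2\sigma^2$. By \eqref{eq:tail},
\begin{align*}
\E\bigl[W^2e^{W^2/32};|W|\le t_0\bigr]&\le g+\int_0^{t_0}\frac t{16}e^{t^2/32}v(t)\,dt\\
&\le1.03\,\sigma+5.2\,\sigma^2\sqrt{3/\sigma}+3\sigma\le6.2\,\sigma.
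\end{align*}
Apply Lemma~\ref{lem:upper} with $t=t_0/\sqrt g$ and multiply by $\sqrt g$. Since $\gamma\le g/16<1/288$,
\[
\sqrt{g\,q(\gamma)}\le1.06\bigl(\sqrt{6.2}+6.2/4\bigr)\sigma<4.3\,\sigma.
\]
Hence $q(\gamma)\le4.3^2q^*<19q^*$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:graph}}\label{s:main}

Choose each level in \eqref{eq:se} so that $q_{\tau_t}(g_{t-1})$ is at least $19/20$ of its supremum over $\tau$.

\paragraph{Theorem~\ref{thm:main}(b).}
If $\gamma_1=0$, then every $\gamma_t$ vanishes and a constant readout suffices. Otherwise $g_1=320\gamma_1$. If $g_t\ge16\gamma_t$, then Proposition~\ref{prop:key} gives
\[
g_{t+1}\ge320\lambda\,q(\gamma_t)/20=16\gamma_{t+1}.
\]
Thus $g_L\ge\gamma_L$ for every $L$, and Proposition~\ref{prop:se}(iii) applies.

\paragraph{Theorem~\ref{thm:main}(a).}
Under Assumption~\ref{as:sym}, let $\tilde q$ be the function $q$ of the two-class model with prior $(1/K,1-1/K)$. We claim that $q(\gamma)\le\tilde q(2\gamma)$. By symmetry, $q(\gamma)$ is the variance of the posterior mean of $\tilde a^{(1)}$. Reveal in addition a label $b$, equal to $y$ if $y\ne1$ and uniform on $\{2,\ldots,K\}$ if $y=1$. This can only increase that variance. The label $b$ is independent of $\mathbf 1\{y=1\}$. Given $b$, the task is to distinguish two Gaussians at squared distance $\gamma\|a_1-a_b\|^2=2K\gamma$. This is the two-class channel with signal-to-noise ratio $2\gamma(K-1)/K\le2\gamma$, which proves the claim.

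Under either assumption, Proposition~\ref{prop:key} now shows that the network at $(C_0\lambda,C_0\mu)$ satisfies
\[
g_0\ge64\mu,\qquad\text{and}\qquad g_\ell\ge32\gamma\ \Longrightarrow\ g_{\ell+1}\ge C_0\lambda q(\gamma)/20=64\lambda q(\gamma).
\]
We show by induction that for each $t$ some $\ell\le t$ has $g_\ell\ge32\gamma_t$. This is clear for $t=0$. Suppose it holds for $t$. If $\lambda q(\gamma_t)\le\mu$, then $g_0\ge64\mu\ge32\gamma_{t+1}$. Otherwise $g_{\ell+1}\ge64\lambda q(\gamma_t)\ge32\gamma_{t+1}$. Taking $t=L$ and applying Proposition~\ref{prop:se} finishes the proof. \qed

\paragraph{Theorem~\ref{thm:graph}.}
Every class has expected degree $d$ in the limit, because $\E a=0$. For fixed $d$ and $L$, the labeled ball of radius $L$ around a node converges in total variation, as $N\to\infty$, to the first $L$ generations of a Poisson$(d)$ branching tree. This is the standard coupling of breadth-first search with a branching process \citep[see][]{mns}. The tree is independent of the labels, which follow \eqref{eq:H}. The Poisson case of Section~\ref{s:se} gives the first claim.

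Now unroll an alternating network on this tree. A node reached through an edge of one color aggregates over edges of the other color, so it uses only its children. The number of children of a given color is Poisson$(d/2)$, and is below $n$ with probability at most $e^{-cd^{1/3}}$. At most $O(n^L)$ nodes are visited. With probability tending to one as $d\to\infty$, the computation therefore coincides with that of an expectile network on an $n$-ary tree. Writing \eqref{eq:H} with $\sqrt n$ in place of $\sqrt d$ changes the parameter $2C_0\lambda$ to $2C_0\lambda n/d$, which converges to $C_0\lambda$. Theorem~\ref{thm:main}(a) gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:necessity}}\label{s:necessity}

\paragraph{Part (a).}
Here $c_1,c_2,\ldots$ are positive constants depending only on $p$. Fix $B=B(p)\ge10$, to be chosen below, and an integer $J$. For $1\le k\le J$, give class $k$ the raw score $b_k=B^k$ and the probability $\pi_k=1/(JB^{2k})$. Class $0$ has raw score $0$ and the remaining probability. The raw score $b$ has $\E b^2=1$ and $\E b\le1/9$. Let $a$ be its standardization. We show that
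\begin{equation}\label{eq:small}
q_{p,\tau}(g)\le c_1/J\qquad\text{for all }g>0\text{ and }\tau\in(0,1).
\end{equation}

After a translation, the message of class $k$ is $u_k+\xi$, where $u_0=0$ and $u_k$ is a positive multiple of $B^k$. Let $r$ be the population $L_p$-quantile on this scale. Let $\Psi$ be the estimating function at $r$, normalized so that $\E\Psi=0$ and $\E\Psi^2=1$. Put $P(u)=\E(u+\xi-r)_+^{p-1}$. Then $\E[\Psi_+\mid y=k]=\kappa P(u_k)$ for some $\kappa>0$, and
\[
0\le\E[b\Psi]\le\E[b\Psi_+]=J^{-1/2}\sum_{k=1}^Jw_k,\qquad w_k=\sqrt{\pi_k}\,\kappa P(u_k).
\]
Jensen's inequality gives $w_k\le1$ and $\kappa P(0)\le2$. Also $w_{k+1}/w_k=P(Bu_k)/\{BP(u_k)\}$. Since $\Var b\ge1/2$, it suffices to bound $\sum_kw_k$ by a constant. Put $\rho=\max(1,|r|)$ and split the indices into four groups.

\emph{Indices with $u_k\ge2\rho$.} On this range, $c_2u^{p-1}\le P(u)\le c_3u^{p-1}$. Thus $w_{k+1}/w_k$ is within a constant factor of $B^{p-2}$. Because $p\ne2$, we can choose $B$ so that these ratios are all at least $2$ or all at most $1/2$. The group contributes at most $2$.

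\emph{Indices with $u_k<2\rho$ when $r\le1$, or with $u_k\le1/r$ when $r>1$.} On these ranges, $P(u)\le c_4P(0)$. Indeed, if $r\le1$, both $P(u)$ and $P(0)$ are of order $\rho^{p-1}$. If $r>1$, use
\begin{equation}\label{eq:P}
P(u)=\int_0^\infty z^{p-1}\varphi(z+r-u)\,dz.
\end{equation}
For $0\le u\le1/r$ we have $\varphi(z+r-u)\le e^{3/2}\varphi(r)e^{-rz}$, so $P(u)\le c_5\varphi(r)r^{-p}$. Restricting the integral to $z\le1/r$ gives $P(0)\ge c_6\varphi(r)r^{-p}$. The group contributes at most $2c_4\sum_{k\ge1}\sqrt{\pi_k}\le2c_4$.

\emph{Indices with $1/r<u_k\le r/2$ when $r>1$.} Differentiating \eqref{eq:P} gives $(\log P)'(u)\ge r-u\ge r/2$. For consecutive indices in this group, $w_{k+1}/w_k\ge e^{(B-1)/2}/B\ge2$. The group contributes at most $2$.

\emph{Indices with $r/2<u_k<2r$ when $r>1$.} There is at most one, and it contributes at most $1$.

This proves \eqref{eq:small}. Take $\mu=1$, $\lambda=4C$, and $J\ge c_1\lambda$. At $(C\lambda,C\mu)$, every network has $g_\ell\le C$. At $(\lambda,\mu)$, we have $\gamma_1\ge\lambda q_{1/2}(1)=2C$.

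It remains to see that $\cR(C)>\cR(2C)$. The noisier observation can be generated from the cleaner one by adding Gaussian noise and rescaling. So any label that a rule based on the noisier observation predicts with positive probability is predicted with positive conditional probability at every value of the cleaner one. That label is strictly suboptimal in at least one tail of the cleaner observation. The strict inequality follows.

\paragraph{Part (b).}
Let $\beta=(1-\epsilon_\tau)/\epsilon_\tau$ and $\lambda=1/(C\beta^2)\le1$. For an allowed level, rescale $\psi_{2,\tau}$ so that its slopes lie in $[1,\beta]$, and let $\Psi$ be its value at $Z-r$. Then $0\le\E[a\Psi]\le\beta\sqrt g$ and $\E\Psi^2\ge\Var Z\ge1$. Hence $q_\tau(g)\le\beta^2g$, and at $(C\lambda,C\mu)$ every such network has $g_\ell\le C\nu\varepsilon$. The squared distance between the two class means is $g_\ell/\{\varepsilon(1-\varepsilon)\}$, which is bounded. The likelihood ratio is therefore tight under the minority class, and the Bayes risk is $(1-o(1))\varepsilon$.

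Now allow all levels, at parameters $(\lambda,\mu)$. For small $\varepsilon$ we have $g_t\le1$ for all $t$. Orient the scores so that $\sqrt{g_t}\,a$ equals $A_t>0$ on the minority class. Then $A_t^2=g_t(1-\varepsilon)/\varepsilon$. If $A_t\ge4$, apply Lemma~\ref{lem:lower} with $r=A_t/2$. It gives $S\ge0.497\varepsilon A_t^2$ and $V\le S+e^{-A_t^2/8}$. Thus some level achieves
\[
A_{t+1}^2\ge c\lambda\min\bigl\{1/\varepsilon,\ A_t^2e^{A_t^2/8}\bigr\},
\]
with an absolute constant $c>0$. We have $A_0^2=\nu(1-\varepsilon)$. If $\nu$ is large enough in terms of $\lambda$, then $A_t^2$ at least doubles at each layer until it reaches $c\lambda/\varepsilon$. At that depth, thresholding midway between the class means has risk at most $e^{-c\lambda/(8\varepsilon)}=o(\varepsilon)$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{s:threshold}

The sequence $\gamma_t$ decreases from $\lambda$ to the largest fixed point of $\lambda q$. Hence
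\[
\lambda_{\rm B}=\inf_{\gamma>0}\gamma/q(\gamma).
\]
Since $q_\tau\le q$ and $q$ is monotone, $g_t\le\gamma_t$ for all levels, so $\lambda_{\rm B}\le\lambda_{\rm E}$. The proof of Theorem~\ref{thm:main}(b) gives $\lambda_{\rm E}\le320\lambda_{\rm B}$.

\paragraph{Upper bound on $\lambda_{\rm B}$.}
Fix $t>0$ with $f=\bar F(t)>0$. Changing the sign of $a$ if necessary, assume that $\Pr(a\ge t)\ge f/2$. Put $r=2\sqrt{\log(e/f)}$ and $g=4r^2/t^2$. If $g\ge1$, then $q(g)\ge1/2\ge t^2f/2$. If $g<1$, Lemma~\ref{lem:lower} gives $S\ge0.497gt^2f/2\ge f\ge\varphi(r)/r$. Then $V\le2S$, so $gq(g)\ge S/3$ and $q(g)\ge t^2f/13$. In both cases,
\[
g/q(g)\le208\log(e/f)/(t^4f).
\]

\paragraph{Lower bound on $\lambda_{\rm B}$.}
Suppose that $s=\Lambda t^4\ge1$. The definition of $\Lambda$ gives $\bar F(t)\le\log(es)/s$, as one sees by treating the cases $\bar F(t)\le1/s$ and $\bar F(t)>1/s$ separately. Integrating the tail gives
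\begin{equation}\label{eq:weak}
\E[a^2;|a|>t]\le\frac{4\log(e\Lambda t^4)}{\Lambda t^2}\qquad\text{whenever }\Lambda t^4\ge1.
\end{equation}
Taking $t=\Lambda^{-1/4}$ shows that $1=\E a^2\le5\Lambda^{-1/2}$, so $\Lambda\le25$.

We must show that $q(\gamma)$ is at most an absolute constant times $\gamma/\Lambda$. This is trivial for $\gamma\ge\Lambda/25$. Otherwise $\gamma<1$ and $z=\Lambda/\gamma^2>25$. Put $t_0^2=\log(ez)/(2\gamma)$. By \eqref{eq:weak}, $\E[a^2;|a|>t_0]\le24\gamma/\Lambda$. Splitting at $|a|=\gamma^{-1/2}$ and using \eqref{eq:weak} again gives
\[
\E\bigl[a^2e^{\gamma a^2/2};|a|\le t_0\bigr]\le e^{1/2}+\frac{4(ez)^{1/4}\log(ez)}{\sqrt{z\Lambda}}\le\frac{c'}{\sqrt\Lambda},
\]
with $c'$ absolute. Lemma~\ref{lem:upper} now gives the required bound.

\paragraph{A rare class.}
Put $\omega=\log(1/\varepsilon)$ and fix $\delta\in(0,1)$. Let $\lambda=(2+3\delta)\varepsilon\omega$, and suppose that $(2+2\delta)\varepsilon\omega\le g\le\lambda$. Let $A=\sqrt{g(1-\varepsilon)/\varepsilon}$ be the minority value of $W$, and take $r^2=(2+\delta)\omega$. Then $A-r\to\infty$ uniformly in $g$. The majority class contributes at most $e^{-r^2/2}=o(\varepsilon)$ to $V$. Therefore
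\[
V\le(1+o(1))\,\varepsilon(A-r)^2,\qquad S\ge\varepsilon A(A-r-0.01).
\]
By \eqref{eq:lower1}, some level has $q_\tau(g)\ge1-o(1)$. For small $\varepsilon$, the sequence $g_t$ can thus be kept in the stated interval forever. Hence $\lambda_{\rm E}\le(2+o(1))\varepsilon\omega$.

Conversely, put $\Delta^2=\gamma/\{\varepsilon(1-\varepsilon)\}$. Let $\mathcal L$ be the likelihood ratio of the minority to the majority class, and let $\E_1$ and $\E_0$ denote expectation under these classes. Computing the variance of the posterior probability gives
\[
q(\gamma)=\varepsilon(1-\varepsilon)\,\E_0\frac{(\mathcal L-1)^2}{1-\varepsilon+\varepsilon\mathcal L}\le\varepsilon\bigl(e^{\Delta^2}-1\bigr),
\qquad q(\gamma)\le\E_1\frac{\varepsilon\mathcal L}{1-\varepsilon+\varepsilon\mathcal L}.
\]
If $\Delta^2\le\omega/2$, the first bound gives $\gamma/q(\gamma)\ge(1-\varepsilon)\sqrt\varepsilon$. If $\omega/2<\Delta^2\le(2-\delta)\omega$, the second gives $q(\gamma)=o(1)$ uniformly, because $\log\mathcal L=\Delta^2/2+\Delta\xi$ under the minority class. In both ranges, $\gamma/q(\gamma)$ is of larger order than $\varepsilon\omega$. If $\Delta^2>(2-\delta)\omega$, then $\gamma/q(\gamma)\ge\gamma\ge(2-\delta)\varepsilon(1-\varepsilon)\omega$. Hence $\lambda_{\rm B}\ge(2-o(1))\varepsilon\omega$. \qed

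\end{document}
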